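# Syntactic Forgetting under Strong Persistence: Asymptotically Tight Size Bounds and the Least Number of Auxiliary Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

*Strong persistence* asks that forgetting atoms from an answer set program preserve its answer sets, up to the forgotten atoms, whatever rules over the remaining atoms are added. Berthold, Gonçalves, Knorr and Leite (2019a) gave a syntactic operator that forgets one atom and meets this requirement whenever it can be met. Berthold (2022) extended this to sets of atoms. We ask how large the result has to be, and how many auxiliary atoms are needed when the requirement cannot be met without them.

We answer both questions for propositional programs with disjunction and double negation. Suppose that $m$ rules mention the atoms to be forgotten, each with at most $w\ge1$ occurrences of other atoms. We define a syntactic operator that satisfies strong persistence whenever possible and replaces these rules by at most $(2w+1)^m$ rules, however many atoms are forgotten. Without auxiliary atoms, $(2w+1)^{m-o(m)}$ rules are necessary in the worst case. For fixed $m$ and growing $w$, the worst case is $(1+o(1))\,mw^m$, and the same operator attains it. A second operator, which processes the whole program, achieves strong persistence on every instance up to auxiliary atoms, and uses the least possible number of them.

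## 1 Introduction

Forgetting removes part of the vocabulary of a knowledge base while keeping what it says about the rest (Eiter and Kern-Isberner 2019). In Answer Set Programming (ASP), many operators and properties have been proposed for this task (see the survey by Gonçalves et al. 2023). The central property is *strong persistence* (Knorr and Alferes 2014), which makes the result interchangeable with the original program in every context over the remaining atoms. It cannot always be achieved, and a criterion called $\Omega$ identifies the instances where it cannot (Gonçalves et al. 2016).

The main theorem of Berthold et al. (2019a) provides a syntactic operator that forgets a single atom and satisfies strong persistence whenever $\Omega$ fails. Later operators handle sets of atoms (Berthold 2022) and restricted contexts (Berthold 2024). Others achieve strong persistence even when $\Omega$ holds by extending the output language (Berthold et al. 2019b; Aguado et al. 2024). To our knowledge, two questions remain open after this work.

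- How many rules does forgetting require? Exponential growth is known to be unavoidable. But if $m$ rules mention the forgotten atoms, each with $w$ further atoms, the generic construction from countermodels only gives the bound $3^{mw}$.
- If $\Omega$ holds, some auxiliary atoms must stay in the program. How many?

This paper strengthens the theorem of Berthold et al. (2019a), and its extension to sets of atoms, in both respects. All programs, including the results of forgetting, are propositional and may use disjunction and double negation.

Our first operator, $\mathsf f_{opt}$, forgets any set of atoms and satisfies strong persistence whenever possible. It keeps the rules that do not mention these atoms and creates at most $(2w+1)^m$ new ones (Theorems 1 and 2). For every $w\ge1$, the base $2w+1$ is the best that any such operator can guarantee without auxiliary atoms. For fixed $m$ and $w\to\infty$, the worst case of $\mathsf f_{opt}$ is optimal up to a factor $1+o(1)$ (Theorems 2 and 3). The operator assembles its output from pieces of the input rules. It evaluates the parts of these rules that lie over the forgotten atoms, but does not compute the HT-models of the program.

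Our second operator, $\mathsf f_{aux}$, achieves strong persistence on all instances once its auxiliary atoms are projected away. On each instance it uses as few of these as possible, and so none when $\Omega$ fails (Theorem 4). Its size and running time are bounded in terms of all rules of the program. Both operators extend to restricted contexts (Theorem 5).

Sec. 2 fixes notation. Sec. 3 develops the operators and states their properties, Sec. 4 compares them with earlier work, and Sec. 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

Let $\Sigma$ be a finite set of atoms. A *program* is a finite set of *rules* $r$ of the form
$$H(r)\leftarrow B^+(r),\ \mathit{not}\,B^-(r),\ \mathit{not}\,\mathit{not}\,B^{--}(r),$$
where the four components are possibly empty sets of atoms and the head $H(r)$ is read as a disjunction. We write $B(r)$ for the set of body literals and put $|r|=|H(r)|+|B(r)|$. For a set $N$ of rules, $H(N)$ and $B(N)$ are the unions of their heads and of their bodies. Negation applies to sets elementwise, and $\mathit{not}\,\mathit{not}\,\mathit{not}\,a$ stands for $\mathit{not}\,a$.

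The *reduct* $P^Y$ consists of the rules $H(r)\leftarrow B^+(r)$ with $r\in P$, $B^-(r)\cap Y=\emptyset$ and $B^{--}(r)\subseteq Y$. A set $Y$ is an *answer set* of $P$, written $Y\in\mathcal{AS}(P)$, if it is a minimal model of $P^Y$. For $X\subseteq Y$, we say that $\langle X,Y\rangle$ *violates* $r$ if
$$B^+(r)\subseteq X,\qquad H(r)\cap X=\emptyset,\qquad B^-(r)\cap Y=\emptyset,\qquad B^{--}(r)\subseteq Y .$$
The pair is an *HT-model* of $P$, written $\langle X,Y\rangle\in\mathcal{HT}(P)$, if $Y\models P$ and $X\models P^Y$. Equivalently, neither $\langle Y,Y\rangle$ nor $\langle X,Y\rangle$ violates a rule of $P$.

A *forgetting instance* $\langle P,V\rangle$ consists of a program $P$ over $\Sigma$ and a set $V\subseteq\Sigma$. Throughout, $U=\Sigma\setminus V$, and $\mathcal M_{\parallel V}=\{I\setminus V: I\in\mathcal M\}$. Let $Z$ be a set of atoms disjoint from $U$. A program $Q$ over $U\cup Z$ is a *replacement* for $\langle P,V\rangle$ with *auxiliary atoms* $Z$ if
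$$\mathcal{AS}(Q\cup R)_{\parallel Z}=\mathcal{AS}(P\cup R)_{\parallel V}\quad\text{for all programs $R$ over $U$.}\tag{1}$$
An operator $\mathsf f$ satisfies *strong persistence* on the instance, written $\mathbf{(SP)}_{\langle P,V\rangle}$, if $\mathsf f(P,V)$ is a replacement without auxiliary atoms.

Following Gonçalves et al. (2016), define for $Y\subseteq U$ and $A\subseteq V$
$$\begin{aligned}
\mathit{Rel}^Y&=\{A\subseteq V:\langle Y\cup A,Y\cup A\rangle\in\mathcal{HT}(P),\ \langle Y\cup A',Y\cup A\rangle\notin\mathcal{HT}(P)\text{ for all }A'\subsetneq A\},\\
R^{Y,A}&=\{X\setminus V:\langle X,Y\cup A\rangle\in\mathcal{HT}(P)\},\\
\mathcal R^Y&=\{R^{Y,A}:A\in\mathit{Rel}^Y\}.
\end{aligned}$$
We add the instance as a subscript when needed. Every member of $\mathcal R^Y$ has $Y$ as an element. The instance *satisfies* $\Omega$ if some $\mathcal R^Y$ is non-empty and has no least member under inclusion. The class $\mathsf F_{SP}$ consists of the operators whose result has the set of HT-models
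$$\mathcal H_{\langle P,V\rangle}=\Big\{\langle X,Y\rangle: Y\subseteq U,\ \mathcal R^Y\ne\emptyset,\ X\in\bigcap\mathcal R^Y\Big\}.$$

The following characterization is known in other formulations (Eiter et al. 2005; Gonçalves et al. 2016; Aguado et al. 2019). The appendix includes a proof.

**Proposition 1.** *A program $Q$ is a replacement for $\langle P,V\rangle$ with auxiliary atoms $Z$ iff, for all $Y\subseteq U$, the families $\mathcal R^Y_{\langle Q,Z\rangle}$ and $\mathcal R^Y_{\langle P,V\rangle}$ have the same minimal members. In particular, a program $Q$ over $U$ is a replacement iff $\Omega$ fails and $\mathcal{HT}(Q)=\mathcal H_{\langle P,V\rangle}$.*

## 3 A Syntactic Operator for Sets of Atoms

Sec. 3.1 separates the role of the forgotten atoms from that of the remaining ones. Sec. 3.2 defines $\mathsf f_{opt}$, and Sec. 3.3 gives its properties. Sec. 3.4 treats auxiliary atoms.

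### 3.1 On Forgetting Several Atoms at Once

For a set $D$ of atoms, let $r_D$ be the rule obtained from $r$ by keeping only the head atoms and body literals over $D$, and let $N_D=\{r_D:r\in N\}$. We call $r_V$ the *inner part* of $r$ and $r_U$ its *outer part*.

**Example 1.** Let $V=\{p,q\}$, and let $P$ consist of the following rules.

| | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ |
|---|---|---|---|---|---|
| rule | $p\leftarrow q$ | $q\leftarrow p$ | $p\leftarrow a$ | $q\leftarrow b$ | $c\leftarrow\mathit{not}\,p$ |
| inner part | $p\leftarrow q$ | $q\leftarrow p$ | $p\leftarrow$ | $q\leftarrow$ | $\leftarrow\mathit{not}\,p$ |
| outer part | $\leftarrow$ | $\leftarrow$ | $\leftarrow a$ | $\leftarrow b$ | $c\leftarrow$ |

If $a$ and $b$ are false, then $r_3$ and $r_4$ are satisfied through their outer parts, and the loop on $p$ and $q$ has no support. The inner part of $r_5$ then fails, so its outer part must hold. We therefore expect the result $c\leftarrow\mathit{not}\,a,\mathit{not}\,b$.

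In general, the remaining atoms affect $V$ only by switching inner parts on and off. Fix a set $M\subseteq P$ containing all rules that mention $V$. For $X\subseteq Y\subseteq U$, put
$$\mathit{vio}(X,Y)=\{r\in M:\langle X,Y\rangle\text{ violates }r_U\}.$$

**Definition 1.** A set $S\subseteq M$ *refutes* $A\subseteq V$ if, for every $A'\subseteq A$, the pair $\langle A',A\rangle$ violates some rule of $S_V$. A pair $(T,S)$ of subsets of $M$ is a *conflict* if $T_V$ has no answer set, or $S$ refutes some answer set of $T_V$.

Both notions depend only on inner parts, and both are preserved when $S$ grows.

**Proposition 2.** *Let $X\subseteq Y\subseteq U$. If $Y\not\models P\setminus M$, then $\mathit{Rel}^Y=\emptyset$. Otherwise $\mathit{Rel}^Y=\mathcal{AS}(\mathit{vio}(Y,Y)_V)$, and for $A\in\mathit{Rel}^Y$ we have $X\in R^{Y,A}$ iff $X\models(P\setminus M)^Y$ and $\mathit{vio}(X,Y)$ does not refute $A$.*

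We next describe $\mathit{vio}(Y,Y)$ by body literals. Fix an order on all rules and on all literals. The *conditions* $c^r_1,\dots,c^r_{|r_U|}$ of $r\in M$ are the literals $\mathit{not}\,\mathit{not}\,l$ for $l\in B(r_U)$, followed by the literals $\mathit{not}\,h$ for $h\in H(r_U)$. They all hold in $Y$ exactly when $r\in\mathit{vio}(Y,Y)$. A case records the first condition of each rule that fails.

**Definition 2.** Let $\gamma$ assign to each $r\in M$ a number $\gamma(r)\in\{1,\dots,|r_U|+1\}$. Its *guard* is
$$G_\gamma=\{c^r_i: r\in M,\ i<\gamma(r)\}\ \cup\ \{\mathit{not}\,c^r_{\gamma(r)}: r\in M,\ \gamma(r)\le|r_U|\}.$$
We call $\gamma$ a *case* if $G_\gamma$ does not contain both $\mathit{not}\,a$ and $\mathit{not}\,\mathit{not}\,a$ for any atom $a$.

A rule $r$ is *blocked* if $\gamma(r)\le|B(r_U)|$, and *triggered* if $\gamma(r)=|r_U|+1$. The set of triggered rules is $T_\gamma$. A set $S\subseteq M$ *fits* $\gamma$ if it contains no blocked rule and contains every triggered rule $r$ with $B^+(r_U)=\emptyset$.

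The greatest subset of $U$ that satisfies the guard of a case $\gamma$ is $Y_\gamma=U\setminus\{a:\mathit{not}\,a\in G_\gamma\}$.

**Proposition 3.**

1. *Each $Y\subseteq U$ satisfies the guard of exactly one case $\gamma$. For this case, $\mathit{vio}(Y,Y)=T_\gamma$, and for every $X\subseteq Y$ the set $\mathit{vio}(X,Y)$ fits $\gamma$ and equals $\mathit{vio}(X,Y_\gamma)$.*
2. *There are at most $\prod_{r\in M}(2|r_U|+1)$ pairs $(\gamma,S)$ in which $S$ fits the case $\gamma$.*

### 3.2 The Forgetting Operator

In this subsection and the next, $M$ is exactly the set of rules of $P$ that mention $V$. All new rules follow one pattern.

**Definition 3.** A *derivation* is a triple $\delta=(S,F,d)$. Here $S,F\subseteq M$, and $d$ is a partial function on $M\setminus F$ such that $d(r)$ is the negation of a condition of $r$. Its rule is
$$\mathit{rule}(\delta):\qquad H(S_U)\leftarrow B(S_U)\ \cup\ \mathit{not}\,H(F_U)\ \cup\ \mathit{not}\,\mathit{not}\,B(F_U)\ \cup\ \{d(r):r\in\operatorname{dom}d\}.$$
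The derivation is *valid* if $(T,S)$ is a conflict for every $T$ with $F\subseteq T\subseteq M\setminus\operatorname{dom}d$.

The outer parts of $S$ are merged, as in partial evaluation (Brass and Dix 1999). Those of $F$ are required to be false. The function $d$ chooses a reason why each outer part in its domain is true, as in the *as-dual* of Knorr and Alferes (2014) and Berthold et al. (2019a).

Using all valid derivations would be wasteful. We start from at most one derivation for each pair counted in Proposition 3, and shorten it.

**Definition 4 (Forgetting about $V$ from $P$).** For a case $\gamma$, let $d_\gamma(r)=\mathit{not}\,c^r_{\gamma(r)}$ for all $r\in M\setminus T_\gamma$.

1. For each case $\gamma$, form the following *seeds*:
   - **(a)** $(T_\gamma,T_\gamma,d_\gamma)$, if $(T_\gamma)_V$ has no answer set;
   - **(b)** $(S,T_\gamma,d_\gamma)$, for each $S$ that fits $\gamma$ and refutes an answer set of $(T_\gamma)_V$.
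2. *Prune* each seed $(S,F,d)$. Go through the members of $F$, then the entries of $d$, then the members of $S$, and delete each one whose deletion leaves the derivation valid.
3. Collect the rules of the pruned seeds. Discard each rule whose head and body include those of another collected rule.

The result $\mathsf f_{opt}(P,V)$ consists of $P\setminus M$ and the rules left after step 3, which we call the *new rules*.

Every seed is valid, since the only set $T$ to be considered is $T_\gamma$. Hence every pruned seed is valid.

The literals of the outer parts are only copied, negated and compared. Answer sets are computed only for inner parts. Some such computation is unavoidable, because for $V=\Sigma$ a strongly persistent result reveals whether $P$ has an answer set.

**Example 2.** In Example 1, $r_1$ and $r_2$ are always triggered. If $r_3$ or $r_4$ is triggered, the only inner answer set is $\{p,q\}$, and nothing refutes it. If both are blocked, we get a seed of type (a) when $r_5$ is triggered and one of type (b) when it is not. In each, $S=\{r_1,r_2,r_5\}$. Both are pruned to
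$$(\{r_5\},\ \emptyset,\ \{r_3\mapsto\mathit{not}\,a,\ r_4\mapsto\mathit{not}\,b\}).$$
The result is the single rule $c\leftarrow\mathit{not}\,a,\mathit{not}\,b$.

**Example 3.** Let $V=\{q\}$, and let $P$ consist of $r_1=(q\leftarrow\mathit{not}\,\mathit{not}\,q)$ and $r_2=(a\leftarrow q)$. If $r_2$ is not triggered, then $\{q\}$ is an inner answer set, and $\{r_1,r_2\}$ refutes it. This gives the only seed, and nothing can be pruned. The result is $a\leftarrow\mathit{not}\,\mathit{not}\,a$, as with the operator of Berthold et al. (2019a).

### 3.3 Properties

The operator has the intended semantics for every set of atoms.

**Theorem 1.** *For every instance, $\mathcal{HT}(\mathsf f_{opt}(P,V))=\mathcal H_{\langle P,V\rangle}$. Thus $\mathsf f_{opt}\in\mathsf F_{SP}$, and $\mathsf f_{opt}$ satisfies $\mathbf{(SP)}_{\langle P,V\rangle}$ whenever $\langle P,V\rangle$ does not satisfy $\Omega$. Moreover, for every instance and every program $R$ over $U$,*
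$$\mathsf f_{opt}(P\cup R,V)=\mathsf f_{opt}(P,V)\cup R\qquad\text{and}\qquad\mathcal{AS}(P\cup R)_{\parallel V}\subseteq\mathcal{AS}(\mathsf f_{opt}(P,V)\cup R).$$

The size of its result can be bounded without reference to $|V|$ or to the size of the inner parts.

**Theorem 2.** *Suppose that $m\ge1$ rules of $P$ mention $V$, and that each of them satisfies $|r_U|\le w$ and $|r|\le\ell$, where $w\ge1$. Then the number of new rules of $\mathsf f_{opt}(P,V)$ is at most*
$$\min\big\{(2w+1)^m,\ \ m\,w^m+6^m w^{m-1}\big\},$$
*and each has size at most $2mw$. The result can be computed in time $(\ell+1)^{O(m)}$ plus one linear pass over $P$.*

Both bounds on the number of rules are asymptotically tight. The lower bounds hold for every strongly persistent result, however it is computed.

**Theorem 3.** *Let $w\ge1$.*

1. *For every sufficiently large $m$, there is an instance $\langle P,V\rangle$ that does not satisfy $\Omega$ and for which every replacement without auxiliary atoms has at least*
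$$(2w+1)^{\,m-O(m\log\log m/\log m)}$$
*rules. Here $P$ has at most $m$ rules, all with $|r_U|\le w$. It has no double negation, and its size is polynomial in $m$ and $w$. The threshold on $m$ and the implied constant do not depend on $w$.*
2. *For every $m\ge1$, there is an instance $\langle P,\{q\}\rangle$ with $m$ rules, all with $|r_U|=w$, that does not satisfy $\Omega$ and for which every replacement without auxiliary atoms has at least $m\,w^m$ rules.*

Theorems 1–3 form our main result. Among the operators that satisfy strong persistence whenever possible, the best worst-case number of rules is $(2w+1)^{m-o(m)}$ as $m\to\infty$. For fixed $m$ and $w\to\infty$, it is $(1+o(1))\,mw^m$. The operator $\mathsf f_{opt}$ attains both.

### 3.4 Forgetting with Auxiliary Atoms

When $\Omega$ holds, every replacement has auxiliary atoms. Let $\omega(P,V)$ be the largest number of minimal members of a family $\mathcal R^Y$, or $1$ if all these families are empty. Then $\Omega$ holds iff $\omega(P,V)>1$.

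The next operator uses auxiliary atoms to select a minimal member of $\mathcal R^Y$. These members vary with $Y$, so one might expect to need a separate selection for every $Y$. Proposition 3 lets us make one selection per case, by looking only at $Y_\gamma$. Rules without atoms of $V$ can affect $\omega$, so we now take $M=P$.

**Definition 5.** A set $S\subseteq P$ is *realized* in a case $\gamma$ if $S=\mathit{vio}(X,Y_\gamma)$ for some $X\subseteq Y_\gamma$. The *profile* of $A\in\mathcal{AS}((T_\gamma)_V)$ is the set of realized sets that refute $A$. Let $\Pi_\gamma$ be the set of inclusion-maximal profiles.

Take the least $k\ge0$ such that $|\Pi_\gamma|\le2^k$ for all cases $\gamma$, and a set $Z$ of $k$ fresh atoms. For each non-empty $\Pi_\gamma$, fix a surjection $\pi_\gamma:2^Z\to\Pi_\gamma$. The program $\mathsf f_{aux}(P,V)$ consists of

- $z\leftarrow\mathit{not}\,\mathit{not}\,z$, for each $z\in Z$;
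- $\leftarrow G_\gamma$, for each case $\gamma$ with $\Pi_\gamma=\emptyset$;
- $H(S_U)\leftarrow B(S_U)\cup G_\gamma\cup\mathit{not}\,\mathit{not}\,C\cup\mathit{not}\,(Z\setminus C)$, for each other case $\gamma$, each $C\subseteq Z$ and each $S\in\pi_\gamma(C)$.

Unlike $\mathsf f_{opt}$, this operator also evaluates outer parts, in order to find the realized sets.

**Theorem 4.** *For every instance, $\mathsf f_{aux}(P,V)$ is a replacement with exactly $k=\lceil\log_2\omega(P,V)\rceil$ auxiliary atoms, and no replacement has fewer. If all rules of $P$ satisfy $|r_U|\le w$ and $|r|\le\ell$, where $\ell\ge1$, then it has at most $k+2^k(2w+1)^{|P|}$ rules and can be computed in time $(\ell+1)^{O(|P|)}$.*

**Example 4.** Let $P$ consist of $p_1\vee\dots\vee p_n\leftarrow$ and the rules $a_i\leftarrow p_i$, and let $V=\{p_1,\dots,p_n\}$. The members of $\mathcal R^Y$ are the pairwise incomparable sets $\{X\subseteq Y:a_i\in X\}$ for $a_i\in Y$. So $\omega(P,V)=n$, and the $n$ atoms can be traded for $\lceil\log_2n\rceil$ auxiliary atoms, but not for fewer.

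Finally, consider contexts restricted to a set $W\subseteq U$. Call $Q$ a *$W$-replacement* if (1) holds for all $R$ over $W$. Without auxiliary atoms, this is *relativized strong persistence* (Saribatur and Woltran 2024).

Let $E=U\setminus W$, and let $E'=\{e':e\in E\}$ consist of fresh atoms. Obtain $P^*$ from $P$ by renaming each $e\in E$ to $e'$ and then adding the $2|E|$ *link rules*
$$e\leftarrow\mathit{not}\,\mathit{not}\,e'\qquad\qquad\leftarrow e,\ \mathit{not}\,e'\qquad\qquad(e\in E).$$
Put $V^*=V\cup E'$.

**Theorem 5.** *The program $\mathsf f_{aux}(P^*,V^*)$ is a $W$-replacement for $\langle P,V\rangle$ with the least possible number of auxiliary atoms. If this number is zero, then $\mathsf f_{opt}(P^*,V^*)$ is a $W$-replacement as well.*

The bounds of Theorems 2 and 4 apply here with the parameters of $\langle P^*,V^*\rangle$.

## 4 Related Work

The closest work falls into three groups: syntactic operators that return ordinary programs, operators that extend the language, and bounds on the size of the result.

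The early syntactic operators of Zhang and Foo (2006) and Eiter and Wang (2008) do not satisfy strong persistence, and that of Knorr and Alferes (2014) applies to a restricted class of programs. Berthold et al. (2019a) cover all programs, for one atom, in time exponential in the number of rules that mention it. Definition 3 abstracts the common shape of their derivation rules. For instance, their rule 1a merges two outer parts, and their rule 4 combines one outer part with an as-dual.

Berthold (2022) gave a syntactic member of $\mathsf F_{SP}$ for sets of atoms, and Berthold (2024) gave a syntactic operator for relativized strong persistence. The existence of such operators is therefore not new. Nor is the preservation of answer sets in Theorem 1, which holds throughout $\mathsf F_{SP}$ (Gonçalves et al. 2017). We add a construction whose size is bounded independently of $V$, together with matching lower bounds. We make no claim that $\mathsf f_{opt}$ gives a smaller result than these operators on every instance.

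Forks (Aguado et al. 2019) and anonymous cycles (Berthold et al. 2019b) make strong persistence attainable when $\Omega$ holds. Aguado et al. (2024) give a syntactic operator based on forks, and Aguado et al. (2022) translate forks into programs with auxiliary atoms. The idea of selecting among alternatives by fresh atoms, and the use of self-cycles for this purpose, come from this line of work. Theorem 4 determines the least number of such atoms on each instance and attains it with a bounded number of rules.

Exponential growth under forgetting is well known, even for Horn formulas (Eiter and Kern-Isberner 2019; Liberatore 2020). The proof of Theorem 3 adapts the standard fooling-set argument for clausal size, and its instances are designed to reach the exact base $2w+1$. Wernhard (2026) constructs uniform interpolants in the logic of here-and-there. These are defined through monotonic entailment, which is a different requirement from strong persistence.

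## 5 Conclusions

We have given a syntactic operator that forgets any set of atoms from a propositional program, satisfies strong persistence whenever possible, and produces an asymptotically optimal number of rules in the worst case. Where strong persistence is impossible, exactly $\lceil\log_2\omega(P,V)\rceil$ auxiliary atoms are needed to restore it, and a second operator attains this number.

Two questions remain. Our lower bounds use disjunction, so the growth rate for normal programs may be smaller. Also, $\mathsf f_{aux}$ minimizes auxiliary atoms rather than rules, and the trade-off between the two is open.

## Appendix A: Proofs

### Proof of Proposition 1

Let $R$ be a program over $U$, and let $Y\subseteq U$ and $A\subseteq V$. The set $Y\cup A$ is an answer set of $P\cup R$ iff $Y\cup A\models P$, $Y\models R$, and there are no $X\subseteq Y$ and $A'\subseteq A$ with
$$(X,A')\ne(Y,A),\qquad\langle X\cup A',Y\cup A\rangle\in\mathcal{HT}(P),\qquad X\models R^Y.$$
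Given the first two requirements, the absence of such pairs with $X=Y$ says that $A\in\mathit{Rel}^Y$. Hence
$$Y\in\mathcal{AS}(P\cup R)_{\parallel V}\iff Y\models R\text{ and some member of }\mathcal R^Y\text{ contains no }X\ne Y\text{ with }X\models R^Y.\tag{2}$$
If a member of $\mathcal R^Y$ has this property, so does every smaller member. The right-hand side thus depends only on the minimal members, which proves the "if" direction.

Conversely, let $Q$ be a replacement. Let $\mathcal X$ be a member of one of $\mathcal R^Y_{\langle P,V\rangle}$ and $\mathcal R^Y_{\langle Q,Z\rangle}$, and put
$$R=\{(Y\setminus X)\leftarrow X\ :\ X\in\mathcal X,\ X\ne Y\}.$$
The subsets of $Y$ that falsify $R^Y=R$ are exactly the elements of $\mathcal X\setminus\{Y\}$. So the right-hand side of (2) says that the family has a member included in $\mathcal X$. This holds for the family from which $\mathcal X$ was taken, and therefore for the other. Each member of either family thus includes a member of the other, so their minimal members coincide.

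If $Z=\emptyset$, then $\mathcal R^Y_{\langle Q,\emptyset\rangle}$ is empty when $Y\not\models Q$. Otherwise its only member is $\{X:\langle X,Y\rangle\in\mathcal{HT}(Q)\}$. This gives the last statement. ∎

### Proof of Proposition 2

Let $A'\subseteq A\subseteq V$. By the definition of violation, the pair $\langle X\cup A',Y\cup A\rangle$

- violates $r\in P\setminus M$ iff $\langle X,Y\rangle$ violates $r$;
- violates $r\in M$ iff $r\in\mathit{vio}(X,Y)$ and $\langle A',A\rangle$ violates $r_V$.

If $Y\not\models P\setminus M$, no set $Y\cup A$ is a model of $P$, so $\mathit{Rel}^Y=\emptyset$. Otherwise, taking $X=Y$ shows that $\langle Y\cup A',Y\cup A\rangle\in\mathcal{HT}(P)$ iff $\langle A',A\rangle\in\mathcal{HT}(\mathit{vio}(Y,Y)_V)$. This gives the description of $\mathit{Rel}^Y$.

For $A\in\mathit{Rel}^Y$ we have $Y\cup A\models P$. So $X\in R^{Y,A}$ iff, for some $A'\subseteq A$, the pair $\langle X\cup A',Y\cup A\rangle$ violates no rule of $P$. By the two observations above, this is the stated condition. ∎

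### Proof of Proposition 3

(1) The set $Y$ satisfies $G_\gamma$ iff, for each $r$, the number $\gamma(r)$ is the position of the first condition of $r$ that is false in $Y$, or $|r_U|+1$ if there is none. This determines $\gamma$ uniquely, and $\gamma$ is a case because its guard is satisfied. It also gives $\mathit{vio}(Y,Y)=T_\gamma$.

Let $X\subseteq Y$. If $r$ is blocked, some body literal of $r_U$ is false in $Y$, so $r\notin\mathit{vio}(X,Y)$. If $r$ is not blocked, all body literals of $r_U$ are true in $Y$. Therefore
$$\mathit{vio}(X,Y)=\{r\in M: r\text{ is not blocked},\ B^+(r_U)\subseteq X,\ H(r_U)\cap X=\emptyset\}.\tag{3}$$
A triggered rule has $H(r_U)\cap Y=\emptyset$, so it belongs to this set if $B^+(r_U)=\emptyset$. Thus the set fits $\gamma$. The right-hand side of (3) depends only on $\gamma$ and $X$. Since $Y_\gamma\supseteq Y$ also satisfies $G_\gamma$, we get $\mathit{vio}(X,Y)=\mathit{vio}(X,Y_\gamma)$.

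(2) Let $\beta=|B(r_U)|$ and $\eta=|H(r_U)|$. We count the joint choices of $\gamma(r)$ and of whether $r\in S$. There are $\beta$ choices with $r$ blocked, and $2\eta$ with $r$ neither blocked nor triggered. With $r$ triggered there is one choice if $B^+(r_U)=\emptyset$. Otherwise there are two, and then $\beta\ge1$. In both situations the total is at most $2\beta+2\eta+1$. Multiplying over $M$ gives the bound. ∎

### Proof of Theorem 1

Deleting head atoms or body literals from a rule preserves its violation by a pair. So discarding rules in step 3 does not change the HT-models, and we may work with the rules of all pruned seeds. By Proposition 2,
$$\langle X,Y\rangle\in\mathcal H_{\langle P,V\rangle}\iff\langle X,Y\rangle\in\mathcal{HT}(P\setminus M)\text{ and }(\mathit{vio}(Y,Y),\mathit{vio}(X,Y))\text{ is not a conflict.}\tag{4}$$

*Every pair in $\mathcal H_{\langle P,V\rangle}$ is a model.* Suppose that $\langle X,Y\rangle$ violates the rule of a valid derivation $(S,F,d)$. Then
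$$S\subseteq\mathit{vio}(X,Y)\qquad\text{and}\qquad F\subseteq\mathit{vio}(Y,Y)\subseteq M\setminus\operatorname{dom}d .$$
By validity, $(\mathit{vio}(Y,Y),S)$ is a conflict. It remains one when $S$ is enlarged to $\mathit{vio}(X,Y)$, so $\langle X,Y\rangle\notin\mathcal H_{\langle P,V\rangle}$ by (4).

Now let $\langle X,Y\rangle\in\mathcal H_{\langle P,V\rangle}$. Then $\langle Y,Y\rangle\in\mathcal H_{\langle P,V\rangle}$ too, so neither pair violates the rule of a pruned seed. By (4), neither violates a rule of $P\setminus M$. Hence $\langle X,Y\rangle\in\mathcal{HT}(\mathsf f_{opt}(P,V))$.

*No other pair is a model.* Let $\langle X,Y\rangle\notin\mathcal H_{\langle P,V\rangle}$. We may assume that it is an HT-model of $P\setminus M$. Let $\gamma$ be the case of $Y$. By (4) and Proposition 3, $(T_\gamma,\mathit{vio}(X,Y))$ is a conflict. There are two possibilities.

- The program $(T_\gamma)_V$ has no answer set. Then $(T_\gamma,T_\gamma,d_\gamma)$ is a seed, and $\langle Y,Y\rangle$ violates its rule.
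- The set $S=\mathit{vio}(X,Y)$ refutes an answer set of $(T_\gamma)_V$. Since $S$ fits $\gamma$, the triple $(S,T_\gamma,d_\gamma)$ is a seed, and $\langle X,Y\rangle$ violates its rule.

In both, the literals contributed by the last two components of the seed lie in $G_\gamma$, and so hold in $Y$. Pruning preserves the violation. Thus $\langle X,Y\rangle\notin\mathcal{HT}(\mathsf f_{opt}(P,V))$.

Strong persistence when $\Omega$ fails now follows from Proposition 1. Adding a program over $U$ does not change $M$, which gives the stated equation. Finally, whenever $\mathcal R^Y$ is non-empty, the corresponding family of $\langle\mathsf f_{opt}(P,V),\emptyset\rangle$ has the single member $\bigcap\mathcal R^Y$. This is included in every member of $\mathcal R^Y$, so (2) gives the stated inclusion. ∎

### Proof of Theorem 2

*Size.* Every seed is determined by a pair $(\gamma,S)$ in which $S$ fits $\gamma$. For type (a), note that $T_\gamma$ fits $\gamma$. Each seed contributes at most one rule, so Proposition 3 gives the bound $(2w+1)^m$.

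For the second bound, we count the pruned seeds $(S,F,d)$. Suppose first that $\operatorname{dom}d=M$. Then $F=\emptyset$, and validity only requires that $S$ refute $\emptyset$, the unique answer set of the empty program. This holds iff $\langle\emptyset,\emptyset\rangle$ violates the inner part of some rule of $S$. The last phase of pruning therefore leaves exactly one rule in $S$. There are at most $m$ choices for $S$ and $w^m$ for $d$.

If $\operatorname{dom}d\ne M$, there are at most $2^m$ choices for $S$, at most $3^m$ for the disjoint sets $F$ and $\operatorname{dom}d$, and at most $w^{m-1}$ for the values of $d$. Adding the two counts gives the bound.

Each rule of $M$ contributes at most $w$ atoms and literals through $S$, and at most $w$ through $F$ or $d$. So every new rule has size at most $2mw$.

*Time.* Let $T\subseteq M$ and $A\in\mathcal{AS}(T_V)$. For each $a\in A$, the set $A\setminus\{a\}$ falsifies a rule of $(T_V)^A$. As $A$ satisfies this rule, its head meets $A$ exactly in $a$. Distinct atoms thus have distinct such rules. Hence $A$ arises by choosing at most one head atom from each rule of $T_V$.

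There are at most $(\ell+1)^m$ such candidates, each with at most $m$ atoms. Testing whether a candidate is an answer set, or is refuted by a given $S$, involves at most $2^m$ subsets. So the answer sets of all $T_V$, and the table of conflicts for all $4^m$ pairs $(T,S)$, can be computed in time $(\ell+1)^{O(m)}$.

There are at most $(2\ell+1)^m$ candidate seeds. Pruning one takes at most $2m$ validity tests, each with at most $2^m$ table look-ups. Step 3 compares the resulting rules pairwise. All this takes time $(\ell+1)^{O(m)}$. Finding $M$ and copying $P\setminus M$ takes one pass over $P$. ∎

### Proof of Theorem 3

**Lemma 1.** *Let $Q$ be a program, and let $\mathcal C$ be a set of pairs $\langle X,Y\rangle\notin\mathcal{HT}(Q)$ with $X\subseteq Y$ and $\langle Y,Y\rangle\in\mathcal{HT}(Q)$. Suppose that any two distinct members $\langle X_1,Y_1\rangle$ and $\langle X_2,Y_2\rangle$ satisfy the following.*

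- *If $Y_1\ne Y_2$, then $\langle X_1\cap X_2,Y_1\cap Y_2\rangle\in\mathcal{HT}(Q)$.*
- *If $Y_1=Y_2$, then $\langle X_1\cup X_2,Y_1\rangle\in\mathcal{HT}(Q)$.*

*Then $Q$ has at least $|\mathcal C|$ rules.*

*Proof.* Each member of $\mathcal C$ violates some rule of $Q$. Suppose that two distinct members violate the same rule. By the definition of violation, $\langle X_1\cap X_2,Y_1\cap Y_2\rangle$ violates it too. If $Y_1=Y_2$, so does $\langle X_1\cup X_2,Y_1\rangle$. Either way this contradicts the hypothesis. ∎

**Part 1: the instance.** Write $[n]=\{1,\dots,n\}$. Take integers $t\ge1$ and $1\le s\le p\le g$, to be chosen below, and let
$$\mathcal J=\{\emptyset\}\cup\{J\subseteq[g]:|J|\ge p\}.$$
The set $U$ consists of an atom $e$ and pairwise disjoint sets $H_{ij}$ of $w$ further atoms each, for $i\in[t]$ and $j\in[g]$. The set $V$ consists of atoms $u_i$, $y_j$ and $x_{i,J}$, for $i\in[t]$, $j\in[g]$ and $J\in\mathcal J$. The program $P$ has the following rules, for all such $i$ and $j$ and all $K\subseteq[g]$ with $|K|=s$:
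$$\begin{aligned}
&\text{(L1)}&&\textstyle\bigvee_{J\in\mathcal J}x_{i,J}\leftarrow\\
&\text{(L2)}&&u_i\leftarrow e\qquad\qquad y_j\leftarrow e\\
&\text{(L3)}&&\textstyle\bigvee_{i\in[t]}u_i\leftarrow\qquad\qquad\bigvee_{j\in K}y_j\leftarrow\\
&\text{(L4)}&&H_{ij}\leftarrow u_i,\ y_j,\ \mathit{not}\,\{x_{i,J}:J\in\mathcal J,\ j\notin J\}\\
&\text{(L5)}&&\leftarrow\mathit{not}\,e
\end{aligned}$$
There are at most $t(g+2)+g+2+2^g$ rules, and each has $|r_U|\le w$. For $X\subseteq U$, let $h_i(X)=\{j:H_{ij}\cap X\ne\emptyset\}$.

**The instance does not satisfy $\Omega$.** If $e\notin Y$, then $\mathcal R^Y=\emptyset$ by (L5). Let $e\in Y$.

By (L1) and (L2), a set $A\in\mathit{Rel}^Y$ contains all $u_i$, all $y_j$, and at least one $x_{i,J}$ for each $i$. It contains exactly one, say $x_{i,J_i}$. Indeed, these atoms occur in no positive body, so a second one could be removed without falsifying the reduct.

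For a set $A$ of this form, the reduct by $Y\cup A$ keeps the rule (L4) for $(i,j)$ iff $j\in J_i$. So $Y\cup A\models P$ iff $J_i\subseteq h_i(Y)$ for all $i$. In that event $A\in\mathit{Rel}^Y$, since (L1) and (L2) prevent the removal of any of its atoms. Thus $\mathit{Rel}^Y$ corresponds to the tuples $(J_1,\dots,J_t)\in\mathcal J^t$ with $J_i\subseteq h_i(Y)$.

For such an $A$, a set $X\subseteq Y$ belongs to $R^{Y,A}$ iff it can be extended by atoms $u_i$ and $y_j$ to a model of (L2), (L3) and
$$H_{ij}\leftarrow u_i,y_j\qquad(i\in[t],\ j\in J_i).\tag{5}$$
The atoms $x_{i,J_i}$ are kept to satisfy (L1) and play no other role in the reduct.

Enlarging the sets $J_i$ adds rules to (5) and can only shrink $R^{Y,A}$. Each $J_i$ has a greatest possible value $J_i(Y)$, namely $h_i(Y)$ if $|h_i(Y)|\ge p$, and $\emptyset$ otherwise. These values give a least member of $\mathcal R^Y$, so $\Omega$ fails.

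**The models of a replacement.** Let $Q$ be a replacement without auxiliary atoms. By Proposition 1, $\mathcal{HT}(Q)=\mathcal H_{\langle P,V\rangle}$. In particular, $\langle Y,Y\rangle\in\mathcal{HT}(Q)$ whenever $e\in Y$.

Let $X\subseteq Y$ and $e\in Y\setminus X$, so that (L2) holds in every extension of $X$ by atoms of $V$. The rules (L3) say that some $u_i$ is true and that fewer than $s$ of the atoms $y_j$ are false. If $u_i$ is true, (5) forces $y_j$ to be false for all $j\in J_i(Y)\setminus h_i(X)$. Conversely, making only $u_i$ true among the $u$-atoms, and exactly these $y_j$ false, satisfies (5).

So $X$ belongs to the least member of $\mathcal R^Y$ iff $|J_i(Y)\setminus h_i(X)|<s$ for some $i$. Since $s\ge1$, we obtain, for $e\in Y\setminus X$,
$$\langle X,Y\rangle\notin\mathcal{HT}(Q)\iff\text{for all }i,\quad|h_i(Y)|\ge p\ \text{ and }\ |h_i(Y)\setminus h_i(X)|\ge s.\tag{6}$$

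**Counting.** Let $\mathcal C$ consist of the pairs $\langle X,Y\rangle$ formed as follows. For each $i$, choose $p$ of the sets $H_{i1},\dots,H_{ig}$, and one atom from each. The set $Y$ consists of $e$ and the chosen atoms. The set $X$ results from $Y$ by deleting $e$ and, for each $i$, exactly $s$ of the $p$ atoms chosen for $i$.

By (6), no member of $\mathcal C$ is an HT-model of $Q$. Take two distinct members.

- If $Y_1\ne Y_2$, then $|h_i(Y_1\cap Y_2)|<p$ for some $i$.
- If $Y_1=Y_2$, then $|h_i(Y_1)\setminus h_i(X_1\cup X_2)|<s$ for some $i$.

By (6), the hypotheses of Lemma 1 hold. Hence
$$|Q|\ \ge\ |\mathcal C|=\Big(\tbinom gp\tbinom ps w^p\Big)^t .$$

**Choosing the parameters.** By the binomial theorem,
$$\sum_{0\le s\le p\le g}\tbinom gp\tbinom ps w^p=(2w+1)^g .$$
The sum has at most $(g+1)^2$ terms, and some largest term has $s\ge1$. Indeed, for $p\ge1$ the terms with $s=0$ and $s=p$ are equal, and the term with $p=0$ is $1$. Choosing $p$ and $s$ from such a term gives
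$$|Q|\ \ge\ (2w+1)^{gt}\,(g+1)^{-2t}.$$

For large $m$, put
$$g=\big\lfloor\tfrac12\log_2m\big\rfloor,\qquad t=\Big\lfloor\frac{m-2^g-g-2}{g+2}\Big\rfloor .$$
Then $P$ has at most $m$ rules. Since $2^g\le\sqrt m$, its size is polynomial in $m$ and $w$. Moreover,
$$gt=m-O(m/\log m),\qquad(g+1)^{2t}=3^{O(m\log\log m/\log m)},$$
with absolute constants. As $2w+1\ge3$, the claimed bound follows.

**Part 2.** Let $U$ be the union of pairwise disjoint sets $H_1,\dots,H_m$ of $w$ atoms each. Let $P$ consist of the rules $H_i\cup\{q\}\leftarrow$.

If $Y$ meets every $H_i$, then $\mathit{Rel}^Y=\{\emptyset\}$, and $R^{Y,\emptyset}$ consists of the subsets of $Y$ that meet every $H_i$. Otherwise $\mathit{Rel}^Y=\{\{q\}\}$, and $R^{Y,\{q\}}$ contains all subsets of $Y$. So $\Omega$ fails. By Proposition 1, a replacement $Q$ without auxiliary atoms has $\langle X,Y\rangle\notin\mathcal{HT}(Q)$ iff $Y$ meets every $H_i$ and $X$ does not.

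Let $\mathcal C$ consist of the $m\,w^m$ pairs in which $Y$ has exactly one atom from each $H_i$, and $X$ is $Y$ without one of its atoms. For distinct members, $Y_1\ne Y_2$ implies that $Y_1\cap Y_2$ misses some $H_i$, and $Y_1=Y_2$ implies that $X_1\cup X_2=Y_1$. Lemma 1 gives $|Q|\ge m\,w^m$. ∎

### Proof of Theorem 4

Let $Q=\mathsf f_{aux}(P,V)$, with $k$ and $Z$ as in Definition 5. Recall that $M=P$.

*$Q$ is a replacement.* Fix $Y\subseteq U$, and let $\gamma$ be its case. The rules of $Q$ built from other cases have a guard that is false in $Y$. Guards contain only negated and doubly negated atoms, so these rules vanish from the reduct by any set $Y\cup C$ with $C\subseteq Z$.

If $\Pi_\gamma=\emptyset$, then $(T_\gamma)_V$ has no answer set, and $\mathcal R^Y_{\langle P,V\rangle}=\emptyset$ by Propositions 2 and 3. The constraint $\leftarrow G_\gamma$ makes $\mathcal R^Y_{\langle Q,Z\rangle}$ empty as well.

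Now let $\Pi_\gamma\ne\emptyset$. For a profile $\pi$, put
$$\mathcal X(Y,\pi)=\{X\subseteq Y:\mathit{vio}(X,Y)\notin\pi\}.$$
By Proposition 3, every $\mathit{vio}(X,Y)$ is realized in $\gamma$. By Proposition 2, therefore, $R^{Y,A}=\mathcal X(Y,\pi)$ when $A$ has profile $\pi$. In particular, $Y\in\mathcal X(Y,\pi)$. Larger profiles give smaller sets, so $\mathcal R^Y_{\langle P,V\rangle}$ has the same minimal members as its subfamily
$$\{\mathcal X(Y,\pi):\pi\in\Pi_\gamma\}.\tag{7}$$

Let $X\subseteq Y$ and $C'\subseteq C\subseteq Z$. The pair $\langle X\cup C',Y\cup C\rangle$ violates a rule of $Q$ iff $C'\ne C$, or some $S\in\pi_\gamma(C)$ satisfies $S\subseteq\mathit{vio}(X,Y)$. A profile is closed under realized supersets, so the second condition is equivalent to $\mathit{vio}(X,Y)\in\pi_\gamma(C)$.

It follows that every $C\subseteq Z$ belongs to $\mathit{Rel}^Y_{\langle Q,Z\rangle}$, and that $R^{Y,C}_{\langle Q,Z\rangle}=\mathcal X(Y,\pi_\gamma(C))$. Since $\pi_\gamma$ is surjective, $\mathcal R^Y_{\langle Q,Z\rangle}$ is the family (7). By Proposition 1, $Q$ is a replacement.

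*The number of auxiliary atoms.* Every set realized in $\gamma$ has the form $\mathit{vio}(X,Y_\gamma)$. So any two profiles satisfy
$$\pi\subseteq\pi'\iff\mathcal X(Y_\gamma,\pi')\subseteq\mathcal X(Y_\gamma,\pi).$$
Thus $|\Pi_\gamma|$ is the number of minimal members of $\mathcal R^{Y_\gamma}_{\langle P,V\rangle}$, and $k\le\lceil\log_2\omega(P,V)\rceil$.

Conversely, let $Q'$ be any replacement, with auxiliary atoms $Z'$. Each family $\mathcal R^Y_{\langle Q',Z'\rangle}$ has at most $2^{|Z'|}$ members. By Proposition 1, $\omega(P,V)\le2^{|Z'|}$. This applies to $Q$ too, so $k=\lceil\log_2\omega(P,V)\rceil$ and $k$ is least possible.

*Size.* Realized sets fit their case, and each case has at least one fitting set. Proposition 3 therefore bounds the number of rules by $k+2^k(2w+1)^{|P|}$.

*Time.* Let $m=|P|$. As in the proof of Theorem 2, each $(T_\gamma)_V$ has at most $(\ell+1)^m$ answer sets. These, and the sets that refute them, can be listed in time $(\ell+1)^{O(m)}$. In particular, $2^k\le2(\ell+1)^m$.

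It remains to find the realized sets. Suppose that $S=\mathit{vio}(X,Y_\gamma)$. Let $X_0$ consist of all atoms of $B^+(r_U)$ for $r\in S$, together with one atom of $H(r_U)\cap X$ for each $r\in P$ for which this intersection is non-empty. Then $X_0\subseteq X$, and (3) gives $\mathit{vio}(X_0,Y_\gamma)=S$.

So it suffices to try the subsets of $Y_\gamma$ formed from the positive outer bodies of some rules and at most one outer head atom per rule. There are at most $2^m(\ell+1)^m$ of these for each of the at most $(\ell+1)^m$ cases. Computing and comparing the profiles and writing the output thus takes time $(\ell+1)^{O(m)}$. ∎

### Proof of Theorem 5

For a program $R$ over $U$ and a set $L\subseteq E$, define the program
$$R[L]=\{r_W: r\in R,\ \langle L,L\rangle\text{ violates }r_E\}$$
over $W$. If $R$ is itself over $W$, then $R[L]=R$.

Let $N$ be a program over $U\cup D$, where $D$ is disjoint from $U\cup E'$, and form $N^*$ in the same way as $P^*$. We claim that, for all $Y\subseteq U$ and all $R$ over $U$,
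$$Y\in\mathcal{AS}(N^*\cup R)_{\parallel D\cup E'}\iff Y\in\mathcal{AS}(N\cup R[Y\cap E])_{\parallel D}.\tag{8}$$

Put $L=Y\cap E$, and use primes for the copies in $E'$ of subsets of $E$. By the link rules, a model of $N^*$ whose restriction to $U$ is $Y$ has the form $I=Y\cup A\cup L'$ with $A\subseteq D$. For any $I$ of this form, the subsets of $I$ that satisfy the reduct of the link rules by $I$ are the sets
$$X\cup L\cup A_0\cup L_0'\qquad\text{with }X\subseteq Y\cap W,\ A_0\subseteq A,\ L_0\subseteq L.$$
Map such a set to $X\cup L_0\cup A_0$. This is a bijection onto the subsets of $Y\cup A$, and it sends $I$ to $Y\cup A$. By the definitions of the renaming and of $R[L]$, the set satisfies $(N^*\cup R)^I$ iff its image satisfies $(N\cup R[L])^{Y\cup A}$. So $I$ is an answer set of $N^*\cup R$ iff $Y\cup A$ is an answer set of $N\cup R[L]$. This proves (8).

Apply (8) with $N=P$ and $R$ over $W$. It shows that every replacement for $\langle P^*,V^*\rangle$ is a $W$-replacement for $\langle P,V\rangle$. By Theorem 4, $\mathsf f_{aux}(P^*,V^*)$ is thus a $W$-replacement with $\lceil\log_2\omega(P^*,V^*)\rceil$ auxiliary atoms.

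Conversely, let $Q$ be a $W$-replacement with auxiliary atoms $Z$, renamed if necessary to avoid $E'$. Each $R[L]$ is over $W$. Applying (8) to both $P$ and $Q$ therefore shows that $Q^*$ is a replacement for $\langle P^*,V^*\rangle$ with auxiliary atoms $Z\cup E'$.

By the link rules, each member of $\mathit{Rel}^Y_{\langle Q^*,Z\cup E'\rangle}$ has the form $C\cup(Y\cap E)'$ with $C\subseteq Z$. There are at most $2^{|Z|}$ such sets, so Proposition 1 gives $\omega(P^*,V^*)\le2^{|Z|}$. This proves minimality.

If the least number is zero, then $\omega(P^*,V^*)=1$, and $\langle P^*,V^*\rangle$ does not satisfy $\Omega$. By Theorem 1, $\mathsf f_{opt}(P^*,V^*)$ is then a replacement for this instance, and hence a $W$-replacement for $\langle P,V\rangle$. ∎
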